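# A SHARP RELIABILITY GUARANTEE FOR THE BAYESIAN MULTISTART STOPPING RULE UNDER BALANCED PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A standard stopping rule for Multistart, due to Boender and Rinnooy Kan, terminates when the posterior expected number of unobserved local minima is at most $\lambda=1/2$. It is derived from an improper prior on the number $k$ of minima and a uniform prior on the relative volumes of their regions of attraction. We ask how often it finds all the minima when $k$ is fixed and the volumes follow another distribution. For $0<\lambda\le 1/2$ we prove that the probability exceeds $e^{-\lambda}$, for every $k$ and every distribution that is at least as even as the uniform one in the sense of majorization. This includes all symmetric log-concave densities. The constant is best possible. The rule uses at most $k^2/\lambda+O(k)$ local searches. Any rule that looks only at which searches gave the same minimum, and offers the same guarantee, has expected cost at least $k^2/\lambda-O(k)$ under the uniform prior for infinitely many $k$.

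## 1. Introduction.

The Multistart method for global optimization performs local searches from independent random points and keeps the best local minimum found. Since the number of local minima is unknown, the user needs a criterion for ending the search. The Bayesian criteria of [Boender & Rinnooy Kan 1985], which build on [Zielinski 1981], assume that every number of minima is equally likely and that the relative volumes of the regions of attraction are uniformly distributed on the unit simplex. If $n$ searches have produced $w$ different minima, and $n\ge w+3$, the posterior expected number of unobserved minima is then $w(w+1)/(n-w-2)$. This is at most $\lambda$ exactly when

$$n\ \ge\ \beta_w:=\frac{w(w+1)}{\lambda}+w+2. \tag{1}$$

For $\lambda=1/2$ we obtain criterion (18) of that paper: stop as soon as $n\ge 2w^2+3w+2$. It is also the criterion used with the clustering methods of [Rinnooy Kan & Timmer 1987].

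What does this rule guarantee? Define its *reliability* as the probability that all local minima, and hence the global one, have been found at termination. The posterior distribution does not answer the question. It averages over the number $k$ of minima with an improper weight, it depends on one particular prior for the volumes, and a sequential rule has $k-1$ opportunities to stop too early. Indeed, we shall see that stopping when the posterior probability of success reaches $0.9$ gives a reliability below $0.9$ for $k=3$, even if the volumes are uniformly distributed.

The closest earlier result that we know is in [Garnier & Kallel 2002]. For uniformly distributed volumes, a fixed sample of $ak^2$ points meets all $k$ regions with a probability that tends to $e^{-1/a}$. That statement is asymptotic, and the sample size requires knowledge of $k$. For equal volumes and unknown $k$, rules with prescribed reliability go back to [Darling & Robbins 1967]; see also [Mizuno & Komatsuzaki 2021]. Plug-in rules for Dirichlet volumes are proposed in [Huillet & Paroissin 2008]. In a related sampling model, [Colombi et al. 2026] give rules for finding all categories above a prescribed prevalence. Other rules for Multistart are found in [Betrò & Schoen 1987; Lagaris & Tsoulos 2008]. We know of no previous bound on the reliability of (1) that holds for all $k$.

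In Section 2 we show that the uniform prior is least favourable within a large class of volume distributions, which we call balanced. In Section 3 we prove the main result: for $0<\lambda\le1/2$, every $k$ and every balanced distribution, the reliability of (1) exceeds $e^{-\lambda}$. We also show that this constant is sharp, and that rules based on the same information cannot keep the guarantee while saving more than $O(k)$ searches for all large $k$. Section 4 gives exact values, and Section 5 discusses the assumptions.

## 2. The least favourable prior.

Let the objective function have $k$ local minima, whose regions of attraction have relative volumes $\theta=(\theta_1,\dots,\theta_k)$, with $\sum_i\theta_i=1$. Given $\theta$, the searches are independent and each ends in the $i$-th minimum with probability $\theta_i$. Let $W_n$ be the number of different minima found in $n$ searches. We write $P_k$ and $E_k$ for probability and expectation when $\theta$ is first drawn from the uniform distribution on the simplex.

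A *boundary rule* is given by positive integers $b_1\le b_2\le\cdots$ and stops at $\tau=\min\{n: n\ge b_{W_n}\}$. For such a rule $W_\tau$ is the least $w$ with $W_{b_w}\le w$, and $\tau=b_{W_\tau}\le b_k$. Hence

$$W_\tau\ge v\iff W_{b_w}>w\ \text{ for all } w<v. \tag{2}$$

Criterion (1) is the boundary rule with $b_w=\lceil\beta_w\rceil$.

We recall some notions from [Marshall & Olkin 1979]. We write $\theta'\prec\theta$ if, for every $j$, the sum of the $j$ largest coordinates of $\theta'$ is at most that of $\theta$. A function $h$ is *Schur-concave* if $\theta'\prec\theta$ implies $h(\theta')\ge h(\theta)$. Equivalently, $h$ is symmetric and does not decrease when two coordinates are moved towards each other with their sum fixed.

We call a distribution of $\theta$ *balanced* if $E\,h(\theta)\ge E_k\,h(\theta)$ for every bounded measurable Schur-concave $h$. This is stochastic majorization by the uniform distribution, in the sense of [Nevius et al. 1977]. Equal volumes are balanced. So are normalized i.i.d. volumes with increasing failure rate average [Marshall et al. 1967].

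**Theorem 1.**

(i) *Every distribution with a Schur-concave density is balanced. In particular, so are all symmetric log-concave densities and all symmetric Dirichlet distributions with parameter $\alpha\ge1$.*

(ii) *For every boundary rule, every balanced distribution and every $v$,*

$$P(W_\tau\ge v)\ \ge\ P_k(W_\tau\ge v).$$

**Proof.** By the Lemma in Appendix A, nonnegative Schur-concave functions are nonnegatively correlated under $P_k$. If $\rho$ is a Schur-concave density with respect to the uniform distribution, and $h\ge0$ is Schur-concave, then $E\,h=E_k(\rho h)\ge E_k\,h$. Symmetric log-concave functions are Schur-concave, so (i) follows.

For (ii) it suffices to show that the symmetric function $h(\theta)=P(W_\tau\ge v\mid\theta)$ is Schur-concave. For a fixed sample size this is due to [Wong & Yue 1973].

Fix $\theta_1+\theta_2>0$ and the other coordinates, and put $p=\theta_1/(\theta_1+\theta_2)$. Condition on the set of searches that end in minimum 1 or 2, and on the outcomes of all other searches. The distribution of this information does not depend on $p$. Within that set, let $I$ be the rank of the first search whose outcome differs from that of the first one. Every $W_n$ is now a nonincreasing function of $I$, and by (2) so is the indicator of $\{W_\tau\ge v\}$. Finally, $P(I>i)=p^i+(1-p)^i$ does not increase as $p$ moves towards $1/2$. ∎

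The worst case can be computed exactly. The *pattern* of $n$ searches is the partition of $\{1,\dots,n\}$ that records which searches gave the same minimum. By Dirichlet's integral, a given pattern with block sizes $n_1,\dots,n_w$ has $P_k$-probability

$$\frac{k!}{(k-w)!}\,\frac{(k-1)!\,\prod_i n_i!}{(n+k-1)!}. \tag{3}$$

Consequently, after any such pattern the next search finds a new minimum with probability $(k-w)/(n+k)$. Also, for $w\le k$ the likelihood ratio of $P_k$ to $P_w$ at that pattern is

$$\Lambda_k(n,w)=\frac1{(k-w)!}\prod_{i=w}^{k-1}\frac{i(i+1)}{n+i}. \tag{4}$$

A *pattern rule* is any stopping rule that uses only the pattern observed so far and, possibly, independent randomization. Summing over patterns, we find for every such rule and every $g\ge0$ that

$$E_k[g(\tau);\,W_\tau=w]=E_w[g(\tau)\Lambda_k(\tau,w);\,W_\tau=w]. \tag{5}$$

Here and below, the event $\{W_\tau=w\}$ includes $\tau<\infty$.

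**Corollary 1.1.** *The minimum reliability of a boundary rule over all balanced distributions is $R_k=P_k(W_\tau=k)$. These numbers are determined by*

$$P_k(W_\tau=w)=R_w\Lambda_k(b_w,w),\qquad \sum_{w=1}^k R_w\Lambda_k(b_w,w)=1. \tag{6}$$

**Corollary 1.2.** *Put $A_k(y)=\prod_{i=1}^{k-1}\frac{y-i}{y+i}$. For every boundary rule and $k\ge2$,*

$$R_k\le A_k(b_{k-1})\le \exp\{-k(k-1)/b_{k-1}\}. \tag{7}$$

Both corollaries are proved in Appendix A.

## 3. Stopping rules.

By (7), a boundary rule can only be reliable for all $k$ if $b_w$ grows at least quadratically. For the boundary (1), the upper bound in (7) tends to $e^{-\lambda}$. We now show that the reliability stays above this limit for every $k$.

**Theorem 2.** *Let $0<\lambda\le1/2$ and let $\tau$ be the rule (1). For every $k\ge1$ and every balanced distribution of the volumes,*

$$P(W_\tau=k)>e^{-\lambda}.$$

**Proof.** By Theorem 1 we need only show that $R_k>e^{-\lambda}$. Clearly $R_1=1$, so let $k\ge2$ and put $y=\beta_{k-1}$. Write $(x)_j=x(x-1)\cdots(x-j+1)$ and $J_n=k-W_n$, and define

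$$M_n=\frac{(y-n)_{J_n}}{(y+k-1)_{J_n}}.$$

For integer $y\ge n$ this is the conditional probability that all minima are found in $y$ searches. It is a $P_k$-martingale for non-integer $y$ as well. This is trivial if $J_n=0$. If $J_n=j\ge1$, the conditional expectation of $M_{n+1}$ is

$$\frac{(y-n-1)_{j-1}}{(y+k-1)_j}\cdot\frac{(n+k-j)(y-n-j)+j(y+k-j)}{n+k},$$

and the second fraction equals $y-n$.

Since $M_1=A_k(y)$ and $\tau$ is bounded, optional stopping and (6) give

$$A_k(y)=\sum_{w=1}^{k}R_w\,\Lambda_k(b_w,w)\,\frac{(y-b_w)_{k-w}}{(y+k-1)_{k-w}}. \tag{8}$$

The term with $w=k$ is $R_k$. The term with $w=k-1$ is nonpositive, because $b_{k-1}\ge y$.

Now let $w\le k-2$ and $j=k-w$. Since $y-\beta_w-j=(j-1)(k+w)/\lambda-1>0$, all factors of $(y-b_w)_j$ are positive. Replacing $b_w$ by $\beta_w$ therefore does not decrease the term. Moreover, by (7) and the monotonicity of $A_w$,

$$R_w\le A_w(y)=A_k(y)\,\frac{(y+k-1)_j}{(y-w)_j}.$$

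Substitution in (8) yields

$$R_k\ \ge\ A_k(y)\Big(1-\sum_{w=1}^{k-2}u_w\Big),\qquad u_w=\Lambda_k(\beta_w,w)\,\frac{(y-\beta_w)_j}{(y-w)_j}. \tag{9}$$

For $k=2$ the right-hand side is $(1+\lambda)/(1+2\lambda)$, which exceeds $1/(1+\lambda)>e^{-\lambda}$.

For $k=3$ we have

$$A_3(y)=\frac{(2+\lambda)(3+\lambda)}{(1+\lambda)(6+5\lambda)},\qquad u_1=\frac{2\lambda^2(4+\lambda)}{(1+2\lambda)(2+5\lambda)(2+\lambda)(3+\lambda)},$$

so that

$$R_3\ \ge\ \frac{2+7\lambda+2\lambda^2}{2+9\lambda+10\lambda^2}. \tag{10}$$

The numerator multiplied by $1+\lambda+\lambda^2/2$ equals the denominator plus positive terms of degree three and four. Hence $R_3>e^{-\lambda}$.

For $k\ge4$, put $\varepsilon=\lambda/(k-2)$ and $\gamma=(k+1)/(k(k-1))$. In Appendix B we prove the three estimates

$$\frac{e^{-\lambda}}{A_k(y)}<1-\frac{\lambda^2\gamma}{1+2\varepsilon}, \tag{11}$$

$$u_{k-2}\le\frac{2\lambda^2}{k(k-2)(1+2\varepsilon)}, \tag{12}$$

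$$u_w\le\frac{\lambda^2}{(k-1)^2}\qquad(1\le w\le k-3). \tag{13}$$

Since $(k-2)(1+2\varepsilon)=k-2+2\lambda\le k-1$, the last two imply

$$\sum_{w=1}^{k-2}u_w\le\frac{\lambda^2}{1+2\varepsilon}\left(\frac{2}{k(k-2)}+\frac{k-3}{(k-1)(k-2)}\right)=\frac{\lambda^2\gamma}{1+2\varepsilon}.$$

Together with (9) and (11), this proves the theorem. ∎

As the bound holds for each $k$, it also holds under every proper prior on the number of minima. The next two corollaries, proved in Appendix A, show that the constant cannot be improved and that the assumption of balance cannot be dropped. In both, $\tau$ is the rule (1) with $0<\lambda\le1/2$.

**Corollary 2.1.** *Under $P_k$, the number $k-W_\tau$ of missed minima converges in distribution, as $k\to\infty$, to a Poisson variable with mean $\lambda$. In particular, $R_k\to e^{-\lambda}$.*

**Corollary 2.2.** *Let the volumes have the symmetric Dirichlet distribution with parameter $\alpha$. If $\alpha\ge1$, the reliability exceeds $e^{-\lambda}$ for all $k$. If $\alpha<1$, it tends to $0$ as $k\to\infty$.*

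We turn to the computational effort. Rule (1) never performs more than $\lceil\beta_k\rceil=k^2/\lambda+O(k)$ searches. One might hope to do better with a randomized rule, or with a rule that uses how often and in what order the minima were found. The following theorem shows that little can be gained, even if the guarantee is demanded only under the uniform prior.

**Theorem 3.** *Let $0<\lambda\le1$, and let $\tau$ be a pattern rule with $P_k(W_\tau=k)\ge e^{-\lambda}$ for all $k$. Put $c_k=(E_k\tau+k-1)/(k(k-1))$. Then*

$$\sum_{k\ge m}z^k(\lambda c_k-1)\ \ge\ -1\qquad(m\ge2,\ 0<z<1). \tag{14}$$

*In particular, $E_k\tau>(k-1)(k/\lambda-2)$ for infinitely many $k$.*

**Proof.** Let $w\ge2$, $k=w+j$ and $x=w(w+1)/(n+w)$. Since $i(i+1)/(n+i)$ increases with $i$, (4) gives, for all $j\ge0$,

$$\Lambda_k(n,w)\ge\frac{x^j}{j!},\qquad \frac{n+k-1}{k(k-1)}\,\Lambda_k(n,w)\ge\frac{x^{j-1}}{j!}.$$

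Write $X$ for the value of $x$ at $n=\tau$, and $S_w$ for the event $\{W_\tau=w\}$. By (5), for $k\ge m$,

$$1\ge\sum_{w=m}^kE_w\Big[\frac{X^{k-w}}{(k-w)!};S_w\Big],\qquad c_k\ge\sum_{w=m}^kE_w\Big[\frac{X^{k-w-1}}{(k-w)!};S_w\Big].$$

Multiply the first inequality by $(1-\lambda)z^k$ and the second by $\lambda^2z^{k-1}$, add them, and sum over $k\ge m$. All terms are nonnegative, and we obtain

$$\sum_{k\ge m}z^k\Big(1-\lambda+\frac{\lambda^2c_k}{z}\Big)\ \ge\ \sum_{w\ge m}z^wE_w[\varphi(zX);S_w],\qquad \varphi(t)=e^t\Big(1-\lambda+\frac{\lambda^2}{t}\Big).$$

Now $\varphi'(t)=e^t(t-\lambda)((1-\lambda)t+\lambda)/t^2$, so $\varphi(t)\ge\varphi(\lambda)=e^\lambda$ for all $t>0$. By the assumed guarantee, the right-hand side is at least $\sum_{w\ge m}z^w$. Hence

$$\lambda\sum_{k\ge m}z^kc_k\ \ge\ z\sum_{k\ge m}z^k=\sum_{k\ge m}z^k-z^m,$$

which implies (14).

If the last assertion were false, we would have $\lambda c_k-1\le-\lambda/k$ for all $k$ beyond some $m$. Letting $z\uparrow1$ would then contradict (14). ∎

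Thus the original criterion, with $\lambda=1/2$, has reliability above $e^{-1/2}\approx0.6065$ under every balanced distribution and uses fewer than $2(k+1)^2$ searches. Every pattern rule with the same guarantee has $E_k\tau>2(k-1)^2$ for infinitely many $k$.

## 4. Numerical results.

Table 1 gives the worst-case reliability of the original criterion, computed from (6). The values of $k$ are those of the test functions in [Boender & Rinnooy Kan 1985]. The bound of Theorem 2 is close to the truth already for small $k$.

**Table 1.** Rule (1) with $\lambda=1/2$.

| $k$ | 2 | 3 | 4 | 5 | 7 | 10 | $\infty$ |
|---|---|---|---|---|---|---|---|
| maximal sample size $b_k$ | 16 | 29 | 46 | 67 | 121 | 232 | |
| reliability $R_k$ | 0.7500 | 0.6667 | 0.6377 | 0.6277 | 0.6227 | 0.6199 | 0.6065 |

Two examples show that Theorem 2 depends on the precise form of the boundary. For any boundary rule, (6) gives

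$$R_3=1-\frac{6}{(b_1+1)(b_1+2)}-\frac{b_1-1}{b_1+1}\cdot\frac{6}{b_2+2}.$$

First, take $\lambda=1/20$, so that $b_1=43$ and $b_2=124$. Then $R_3=0.95152$, against $e^{-\lambda}=0.95123$. If $b_2$ is lowered by a single search, $R_3$ drops to $0.95115$ and the guarantee is lost.

Secondly, the posterior probability that all minima have been found is $\prod_{i=1}^w(n-1-i)/(n-1+i)$ [Boender & Rinnooy Kan 1985, (9)]. The rule that stops when this probability reaches $0.9$ has $b_1=20$ and $b_2=58$. Its reliability for $k=3$ is only $R_3=0.8965$.

## 5. Concluding remarks.

First, our guarantee holds for each fixed $k$, but it is an average over the volumes. Some assumption on the volumes is unavoidable: any pattern rule that terminates for $k=1$ is defeated by a second minimum with a sufficiently small region of attraction.

Secondly, a user who expects very unequal regions can still obtain a guarantee, with a different boundary. Fix $\alpha>0$ and a level $p<1$. Under the symmetric Dirichlet distribution with parameter $\alpha$, a new minimum is found with probability $\alpha(k-w)/(n+\alpha k)$, which increases with $k$. Suppose that $b_1,\dots,b_{k-1}$ give a reliability above $p$ for $k$ minima. By a monotone coupling, these boundary points are also passed with probability above $p$ when there are $k+1$ minima. A sufficiently large $b_k$ therefore gives a reliability above $p$ for $k+1$ minima. By the Lemma and the proof of Theorem 1, the resulting rule keeps its guarantee for every density that is $\prod_i\theta_i^{\alpha-1}$ times a Schur-concave function. We have not determined its cost.

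Finally, our results concern Multistart itself. They apply to a clustering variant only to the extent that it reproduces the outcomes of Multistart on its reduced sample, and that the reduced volumes are balanced. We also leave open whether Theorem 2 holds for $\lambda>1/2$.

## APPENDIX A.

**A correlation inequality.**

The following lemma is obtained by the usual conditioning argument for association [Esary et al. 1967].

**Lemma.** *Fix $\alpha>0$. For $0\le c<1/k$, let $\mu_{k,c}$ be the symmetric Dirichlet distribution with parameter $\alpha$ on $k$ coordinates, conditioned on $\min_i\theta_i\ge c$. If $g$ and $h$ are nonnegative, measurable and Schur-concave, then $E(gh)\ge Eg\cdot Eh$ under $\mu_{k,c}$.*

**Proof.** By truncation we may assume that $g$ and $h$ are bounded. We use induction on $k$, the case $k=1$ being trivial.

Arrange the coordinates in decreasing order and let $X$ be the smallest one. Given $X=x$, the vector is $((1-x)Z,x)$, where $Z$ is the decreasing rearrangement of a vector with distribution $\nu_x:=\mu_{k-1,\,x/(1-x)}$. The function $g_x(z)=g((1-x)z,x)$ is Schur-concave, and so is the analogous $h_x$. By induction, the conditional covariance of $g$ and $h$ given $X$ is nonnegative.

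It remains to show that $E(g\mid X=x)=\int g_x\,d\nu_x$ is nondecreasing in $x$. The same then holds for $h$, and two nondecreasing functions of $X$ have nonnegative covariance.

Let $x<x'<1/k$. The measure $\nu_{x'}$ is $\nu_x$ conditioned on the event $\{\min_i z_i\ge x'/(1-x')\}$, whose indicator is Schur-concave. By induction, $\int g_x\,d\nu_{x'}\ge\int g_x\,d\nu_x$. For decreasingly ordered $z$ in this event, both $((1-x')z,x')$ and $((1-x)z,x)$ are decreasingly ordered. The partial sums of the first do not exceed those of the second, so $g_{x'}(z)\ge g_x(z)$. Hence $\int g_{x'}\,d\nu_{x'}\ge\int g_x\,d\nu_x$. ∎

**Proof of the Corollaries.**

Corollary 1.1 follows from Theorem 1 and from (5) with $g=1$, since the uniform distribution is itself balanced and $\tau=b_{W_\tau}$.

For Corollary 1.2, note that under $P_k$ all $\binom{n+k-1}{k-1}$ vectors of cell counts are equally likely. Of these, $\binom{n-1}{k-1}$ have no zero entry, so $P_k(W_n=k)=A_k(n)$. By (2), $W_\tau=k$ implies $W_{b_{k-1}}=k$. Finally, $(n-i)/(n+i)\le e^{-2i/n}$ for $i<n$, and $A_k(n)=0$ for positive integers $n<k$.

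For Corollary 2.1, Theorem 2 and (7) give $R_k\to e^{-\lambda}$. For fixed $j$, (4) gives $\Lambda_k(b_{k-j},k-j)\to\lambda^j/j!$. Now apply (6).

The first part of Corollary 2.2 follows from Theorems 1 and 2. For the second, write $\theta_i=V_i/\sum_lV_l$, where the $V_i$ are independent gamma variables with shape $\alpha$ and scale 1. Perform the searches at the epochs of a Poisson process with rate $\sum_lV_l$. The discovery times of the minima are then independent, and each exceeds $t$ with probability $(1+t)^{-\alpha}$.

Take $t=k^s$ with $1<s<1/\alpha$. The number of searches by time $t$, divided by $\alpha k^{1+s}$, tends to 1 in probability. It therefore exceeds $b_{k-1}$ with probability tending to 1. Yet all minima are found by time $t$ only with probability $(1-(1+t)^{-\alpha})^k\to0$. Since success requires $W_{b_{k-1}}=k$, the reliability tends to 0. ∎

## APPENDIX B.

**Proof of (11), (12) and (13).**

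Throughout, $k\ge4$ and $0<\lambda\le1/2$. Put $C=k(k-1)$, so that $y=C/\lambda+k+1$. We have $\varepsilon\le1/4$, and $\lambda\gamma\le\varepsilon$ because $(k+1)(k-2)<C$.

*Proof of (11).* We use the series for $\log\frac{1+t}{1-t}$, the identity $\sum_{i<k}i^3=C^2/4$ and the bound $y^2-k^2\ge C^2/\lambda^2$. These give

$$-\log A_k(y)\le\frac Cy+\frac{C^2}{6y(y^2-k^2)}\le\frac Cy+\frac{\lambda^2}{6y}=\lambda-\sigma,$$

where

$$\sigma=\frac{\lambda(k+1-\lambda/6)}{y}\ \ge\ \lambda^2\gamma\,\frac{1-\varepsilon/6}{1+\varepsilon}.$$

Hence $e^{-\lambda}/A_k(y)\le e^{-\sigma}<1-\sigma/(1+\sigma)$. Moreover,

$$\lambda^2\gamma\,\frac{1+\sigma}{\sigma}\le\frac\varepsilon2+\frac{1+\varepsilon}{1-\varepsilon/6}\le1+2\varepsilon,$$

which proves (11).

For the other two estimates, put $j=k-w$ and $D=C-w(w+1)=(j-1)(k+w)$. Then

$$u_w=\Lambda_k(\beta_w,w)\prod_{l=0}^{j-1}\frac{D+l\lambda}{C+(l+2)\lambda},\qquad \beta_w+w=\frac{(w+1)(w+2\lambda)}{\lambda}. \tag{15}$$

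*Proof of (12).* For $w=k-2$ we have $\beta_w+w=w(w+1)(1+2\varepsilon)/\lambda$. Thus (4) gives

$$\Lambda_k(\beta_w,w)\le\frac{\lambda^2k}{2(k-2)(1+2\varepsilon)^2}.$$

Since $D=2(k-1)$, the product in (15) is at most $(D/C)^2(1+\lambda/D)\le(4/k^2)(1+2\varepsilon)$. This proves (12).

*Proof of (13).* Let $j\ge3$. Each factor of the product in (15) is less than 1, and is at most $(D+(j-1)/2)/C$. If $w\le2$, each factor is even at most $D/C$, because $(l+2)w(w+1)\le2C$. Retaining three factors, we obtain

$$(k-1)^2u_w\le\kappa^3G_w(k),\qquad G_w(k)=\frac{(j-1)^3}{k-1}\,\Lambda_k(\beta_w,w),$$

where $\kappa=(k+w)/k$ if $w\le2$, and $\kappa=(k+w+\frac12)/k$ if $w\ge3$. We must show that $\kappa^3G_w(k)\le\lambda^2$.

For fixed $w$, $\kappa$ decreases with $k$. Since $\beta_w+k\ge2(w+1)^2+j$, we also have

$$\frac{G_w(k+1)}{G_w(k)}\le\frac{(k^2-1)\,j^3}{(j+1)(j-1)^3\,\big(2(w+1)^2+j\big)}. \tag{16}$$

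If $j\ge4$, this ratio is at most 1. Indeed, $(j+1)(j-1)^3\ge(j-2)j^3$, and

$$(j-2)\big(2(w+1)^2+j\big)-(k^2-1)=2jw(w+1)-5w^2-8w-3\ \ge\ 3w^2-3\ \ge\ 0.$$

If $j=3$, the denominator in (16) minus the numerator is $37w^2-34w-56$, which is positive for $w\ge2$. It therefore suffices to consider $k=w+3$ for $w\ge2$, and $k=4$ and $k=5$ for $w=1$.

Let $w\ge2$ and $k=w+3$. The function $\lambda/(w+2\lambda)^3$ increases for $0<\lambda\le1/2$, so (4) and (15) give

$$G_w(w+3)\le\frac43\,\frac{\lambda^3w(w+2)(w+3)}{(w+1)(w+2\lambda)^3}\le\frac{2\lambda^2}{3}\,\frac{w(w+2)(w+3)}{(w+1)^4}.$$

For $w=2$ this yields $\kappa^3G_2(5)\le\frac{343}{125}\cdot\frac{80}{243}\,\lambda^2<\lambda^2$. For $w\ge3$ we use $w(w+2)\le(w+1)^2$ to get

$$\kappa^3G_w(w+3)\le\frac{2\lambda^2}{3}\,\frac{(2w+7/2)^3}{(w+1)^2(w+3)^2}.$$

At $w=3$ the right-hand side equals $\frac{6859}{6912}\lambda^2$. It decreases with $w$, since its logarithmic derivative is at most $3/(w+7/4)-4/(w+2)<0$.

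Finally, let $w=1$. For $k=4$,

$$\kappa^3G_1(4)=\frac{125\lambda^3}{8+60\lambda+148\lambda^2+120\lambda^3}<\lambda^2,$$

because $148\lambda^2-65\lambda+8$ has negative discriminant. For $k=5$, the inequality $2+i\lambda\ge2\sqrt{2i\lambda}$ gives

$$\kappa^3G_1(5)=\Big(\frac65\Big)^3\frac{810\,\lambda^4}{\prod_{i=4}^7(2+i\lambda)}\le\frac{1400}{64\sqrt{840}}\,\lambda^2<\lambda^2.$$

This proves (13). ∎
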